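# Dreaming with actual dreams: Hebbian unlearning stores every pattern at every load below one

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Hebbian unlearning, a Hopfield network generates states without input and weakens the synapses that support them. Analytical treatments, including the dreaming kernel of Fachechi, Agliari and Barra, replace these states by a linear operation on the couplings. We analyze the stochastic algorithm itself. Each dream is a binary Gibbs sample of the current network, at a fixed temperature above an explicit threshold, and the total synaptic strength is kept constant.

For every load $\alpha=P/N<1$, we prove that polynomially many dreams turn all $P$ random patterns into exact fixed points, each correcting a linear number of arbitrary errors. A number of dreams linear in $N$ already makes the fraction of unstable bits arbitrarily small. The patterns are never presented again after Hebbian learning. We also solve the synaptic evolution: in operator norm, the couplings remain a deterministic function of the Hebb matrix, and this function converges to the pseudo-inverse rule.

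## 1 Introduction: dreaming kernels and actual dreams

Can a memory improve what it has stored without seeing the data again? Crick and Mitchison [1] proposed that this is the function of dreams, and Hopfield, Feinstein and Palmer [2] independently formulated it as an algorithm. We prove that the mechanism works, up to one pattern per neuron, when the dreams are thermal states of the network. We first recall the setting and the closest results.

A Hopfield network [3] has states $\sigma\in\{\pm1\}^N$ and energy $-\frac12\sigma^TJ\sigma$, where $J$ is symmetric with zero diagonal. Neuron $i$ is *unstable* if $\sigma_i(J\sigma)_i<0$. Recall consists in flipping unstable neurons one at a time. Let $\Xi$ be the $N\times P$ matrix whose columns $\xi^\mu$ are independent uniform patterns. Hebb's rule is
$$J_0=H-\alpha I,\qquad H=\Xi\Xi^T/N,\qquad \alpha=P/N .$$
It stores only about $N/(4\log N)$ patterns exactly [4], and approximate recall is predicted to end at $\alpha\approx0.14$ [5].

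Unlearning repeats the update
$$J_{ij}\leftarrow J_{ij}-\frac{\epsilon}{N}\sigma_i\sigma_j\qquad(i\ne j),\tag{1}$$
where the *dream* $\sigma$ is produced by the network. In [2] it is the end point of a zero-temperature quench. Simulations of that rule find exact storage up to $\alpha\approx0.6$, within a finite window of sleep [6, 7]. They also show that unlearning mainly moves the eigenvalues of $J$ [8].

The difficulty for theory is the feedback: each dream is drawn from a disordered spin system shaped by all earlier dreams. Plakhov and Semenov [9] replaced $\sigma$ by the linear response to a random input. They proved convergence to the projector $\Pi$ onto the span of the patterns, the pseudo-inverse rule of [10]. Building on this and on [11], Fachechi, Agliari and Barra [12] added reinforcement and studied the *dreaming kernel*
$$(1+s)H(I+sH)^{-1},\tag{2}$$
which tends to $\Pi$ as $s\to\infty$. For a recent analysis of its capacity, see [13].

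The closest work is Nokura's [14]. He proposed taking dreams from the paramagnetic phase, and found by a high-temperature expansion that the couplings move towards the pseudo-inverse. Takeuchi, Takahashi and Kabashima [15] give a replica-symmetric analysis of one such step, with the spin correlations replaced by a high-temperature approximation. To our knowledge, no rule of the form (1), driven by the network's own binary states, has been proved to store a linear number of patterns exactly.

We prove this at every load below one, with no expansion in the temperature. Section 2 states the consequences for the neurons. Section 3 solves the evolution of the synapses. The main estimates are proved in the appendices.

## 2 Unlearning by dreams: focusing on neurons

### 2.1 Definition of the algorithm

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms.

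**Definition 1.** Fix an inverse temperature $\beta$ and a strength $\epsilon\in(0,1]$, and start from $J_0$. Given $J_k$, draw $\sigma$ with probability proportional to $\exp(\frac\beta2\sigma^TJ_k\sigma)$ and set
$$\tilde J=J_k-\frac\epsilon N(\sigma\sigma^T-I),\qquad J_{k+1}=\frac{\|J_0\|_F}{\|\tilde J\|_F}\,\tilde J .$$
The *sleep extent* after $k$ dreams is $t_k=\beta\epsilon k/N$.

The first step is (1). The second multiplies all synapses by one common factor, and plays the part of the reinforcement in (2).

Throughout, $\tau>0$ is an arbitrarily small constant and
$$\tau\le\alpha\le1-\tau,\qquad \tau\le\beta\le(1-\tau)\,\frac{\sqrt{1-\alpha^2}}{(1+\sqrt\alpha)^2}.\tag{3}$$
For example, temperature $1/\beta=4$ is allowed for $\alpha\le0.6$, and temperature $9$ for $\alpha\le0.9$. Positive constants $c,C$ depend only on $\tau$, and $N$ is large. An event is *overwhelming* if its probability is $1-O(N^{-q})$ for every $q$.

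### 2.2 Capacity, internal fields and attraction basins

Put $J^*=(\Pi-\alpha I)/\sqrt{1-\alpha}$, so that $J^*\xi^\mu=\sqrt{1-\alpha}\,\xi^\mu$.

**Theorem 1 (Perfect recall).** *Let $\epsilon\le N^{-3}$. With probability at least $1-N^{-1/3}$, the following hold for every $k$ with $C\log\log N\le t_k\le c\log N$.*

*(a) $\|J_k-J^*\|\le1/\log N$.*

*(b) For all $i$ and $\mu$, $\;|\xi_i^\mu(J_k\xi^\mu)_i-\sqrt{1-\alpha}\,|\le1/\log N$. In particular, every pattern is a fixed point.*

*(c) From any state within Hamming distance $cN$ of a pattern, recall ends exactly at that pattern, whatever the order of the flips.*

Thus $O(N^4\log\log N)$ dreams suffice. Far fewer are needed if a small fraction of unstable bits is tolerated.

**Theorem 2 (Linearly many dreams).** *Fix $t>0$ and a small $\epsilon$ independently of $N$, and let $k=\lfloor tN/(\beta\epsilon)\rfloor$. The expected fraction of pairs $(i,\mu)$ with $\xi_i^\mu(J_k\xi^\mu)_i<\frac12\sqrt{1-\alpha}$ is at most*
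$$C\big(e^{-ct}+e^{Ct}\sqrt\epsilon\big)+o(1).$$

**Remark 1.** The network can produce the dreams of Theorem 1 in polynomial time. The proof shows that the spectrum of $\beta J_k$ stays in an interval of length at most $1-c$. For such couplings, Glauber dynamics mixes in $O(N\log N)$ steps [16]. So $O(N\log^2N)$ steps give a sample within total variation distance $N^{-6}$ of the Gibbs law. By coupling, the conclusions for $\epsilon=N^{-3}$ hold with these dreams too, with probability tending to one.

**Remark 2.** No memory is replayed. By the covariance bound of Lemma 1, which holds in every external field, $\xi^\mu\cdot\sigma/\sqrt N$ is sub-Gaussian. For $\epsilon=N^{-3}$, with high probability every dream therefore has overlap $O(\sqrt{\log N/N})$ with every pattern.

## 3 Unlearning by dreams: focusing on synapses

### 3.1 Evolution of the spectrum

Let $\pi$ be the Marchenko–Pastur law of $H$. It has mass $1-\alpha$ at zero and mass $\alpha$ on the band $[x_-,x_+]$, where $x_\pm=(1\pm\sqrt\alpha)^2$. Its mean and variance both equal $\alpha$. Put $\bar x=(1+\tau)x_+$.

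We use the following standard fact. For each fixed small $\delta>0$, with overwhelming probability,
$$\operatorname{spec}H\subset\{0\}\cup[x_--\delta,x_++\delta],\qquad \max_{i,j}\Big|\phi(H)_{ij}-\delta_{ij}\!\int\!\phi\,d\pi\Big|\le N^{\delta-1/2}\|\phi\|_{C^3}\tag{4}$$
for all $\phi\in C^3[0,\bar x]$. The first part is eigenvalue rigidity [17]. For the second, the local law [17] bounds the entrywise error of $(H-z)^{-1}$ by $N^\delta(N\operatorname{Im}z)^{-1/2}$, for bounded $z$ away from zero with $\operatorname{Im}z\ge N^{\delta-1}$. One inserts this in the Helffer–Sjöstrand formula for $\phi-\phi(0)$, cut off to a neighborhood of the band.

**Definition 2.** The *spectral flow* is the family of functions $f_t$ on $[0,\bar x]$ given by $f_0(x)=\beta(x-\alpha)$ and
$$\partial_tf_t=\bar r_tf_t-g_t+1,\qquad g_t=\frac1{b_t-f_t},\qquad \bar r_t=\frac{b_t-1}{\alpha\beta^2}.\tag{5}$$
Here $b_t>\max f_t$ is determined by $\int g_t\,d\pi=1$.

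**Proposition 1.** *The flow exists for all $t\ge0$. Put $\gamma=\tau^2/4$.*

*(i) $f_t$ is increasing and concave, $\int f_t\,d\pi=0$, and $\int f_t^2\,d\pi=\alpha\beta^2$. Its width $\lambda_t=f_t(\bar x)-f_t(0)$ is at most $1-4\gamma$.*

*(ii) $\frac12\le g_t\le\frac1{4\gamma}$, $\;\int g_t^2\,d\pi\le2-2\gamma$, and $\|f_t\|_{C^3}+\|g_t\|_{C^3}\le Ce^{Ct}$.*

*(iii) $\big|f_t(0)+\alpha\beta/\sqrt{1-\alpha}\big|+\big\|f_t-\beta\sqrt{1-\alpha}\big\|_{C^2[x_-/2,\bar x]}\le Ce^{-ct}$.*

*Proof.* If $f$ has oscillation less than $1$, then $b$ exists, is unique, lies in $[\min f+1,\max f+1]$ and depends smoothly on $f$. So (5) is locally well posed in $C^3$. Since $\int gf\,d\pi=b-1$, the two moments in (i) are conserved. Monotonicity and concavity follow from
$$\partial_tf'=(\bar r-g^2)f',\qquad \partial_t(f''/f')=-2g^3f' .\tag{6}$$

The function $f-f(0)$ vanishes at the atom of $\pi$, and by concavity it is at least $\lambda x/\bar x$. By Cauchy–Schwarz,
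$$\alpha\beta^2=\operatorname{Var}_\pi f\ge(1-\alpha)\int(f-f(0))^2d\pi\ge(1-\alpha)(\alpha+\alpha^2)\lambda^2/\bar x^2 .$$
Hence (3) gives $\lambda\le1-\tau^2$. This yields the pointwise bounds on $g$. Gronwall's inequality then gives the $C^3$ bounds and global existence.

Write $g_-=g(0)\le1\le g_+=g(\bar x)$. Since $g_+-g_-=\lambda g_+g_-$,
$$\operatorname{Var}_\pi g\le(g_+-1)(1-g_-)=2g_--1-(1-\lambda)g_+g_-\le1-2\gamma .$$

For (iii), let $x_0=x_-/4$, $u=f(x_0)-f(0)$ and $v=f(\bar x)-f(x_0)$. For $x<y$ we have $\partial_t\log(f(y)-f(x))=\bar r-g(x)g(y)$. Therefore
$$\frac d{dt}\log\frac vu=-g_-\,g(x_0)\,g_+\,\lambda\le-\frac{\beta\sqrt\alpha}8 .\tag{7}$$
So $v\le Ce^{-ct}$. On $[2x_0,\bar x]$, concavity gives $f'\le v/x_0$, and then (6) gives $|f''|\le Cf'$. The two conserved moments determine $f(0)$ and $f(\bar x)$ up to $O(v)$, which completes (iii). ∎

Equation (7) contains the mechanism: the band that carries the cross-talk between patterns contracts faster than the gap that separates it from zero.

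**Remark 3.** For small $\beta$, the function $F=f/\beta$ satisfies
$$\partial_tF=\beta\Big(\alpha+\alpha^{-1}F\!\int\! F^3d\pi-F^2\Big)+O(\beta^2).$$
The leading part is a Riccati equation, so its solution is an affine function of $x/(1+sx)$ for some $s=s(t)$. In this sense the kernel (2) is the infinite-temperature form of (5).

### 3.2 The continuous algorithm

For a symmetric matrix $K$, let $M(K)$ be the mean of $\sigma\sigma^T$ under the law proportional to $e^{\sigma^TK\sigma/2}$. Averaging Definition 1 over the dream gives, for $K=\beta J$,
$$\dot K=\mathcal V(K):=r(K)K-M(K)+I,\qquad r(K)=\frac{\operatorname{tr}(M(K)K)}{\|K\|_F^2},\qquad K(0)=\beta J_0 .\tag{8}$$
This equation preserves the zero diagonal and the Frobenius norm. It involves the exact correlations of the Ising model.

**Theorem 3.** *For every sufficiently small constant $c_0>0$, with overwhelming probability, for all $t\le c_0\log N$,*
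$$\|K(t)-f_t(H)\|\le N^{-1/3},\tag{9}$$
$$\max_\mu\big\|K(t)\xi^\mu-\beta\sqrt{1-\alpha}\,\xi^\mu\big\|_\infty\le e^{-ct}\log N+N^{-1/3}.\tag{10}$$

The proof is in Appendix B. For thermal dreams, (9) establishes the picture suggested by the simulations of [8]: unlearning acts on the eigenvalues alone. Note that (10) does not follow from (9), because $|\xi^\mu|=\sqrt N$.

### 3.3 The discrete algorithm

**Proposition 2.** *Fix patterns satisfying (4) and (9). For $t\le c_0\log N$ and $0<y\le cN$,*
$$\mathbb P\Big(\max_{t_k\le t}\|\beta J_k-K(t_k)\|_F^2\ge y\Big)\le 2e^{Ct}\epsilon N/y .$$

*Proof.* Put $\delta=\beta\epsilon/N$, $X=\beta J_k$, $Y=K(t_k)$ and $\Delta_k=\frac12\|X-Y\|_F^2$. Both matrices lie on the Frobenius sphere of radius $\Lambda=\|K(0)\|_F\asymp\sqrt N$, so $\Delta_k=\Lambda^2-\operatorname{tr}XY$.

An update has Frobenius norm at most $\delta N\le1$. Expanding the projection onto the sphere, the conditional mean of $\beta J_{k+1}$ is $X+\delta\mathcal V(X)$, up to $C\delta^2N^2/\Lambda$ in Frobenius norm. Also $\|\mathcal V\|_F\le N$ on the sphere, and $\|\ddot K\|_F\le C\sqrt N$ by Lemma 1(i). It follows that
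$$\mathbb E[\Delta_{k+1}\mid J_k]=\Delta_k+\delta\big[(r(X)+r(Y))\Delta_k-\mathcal D\big]+O(\delta^2N^2),$$
where $\mathcal D=\operatorname{tr}[(M(X)-M(Y))(X-Y)]$. The log-partition function is convex, so $\mathcal D\ge0$.

The matrix $M(X)$ is positive semidefinite with trace $N$, while $\|Y\|$ and $\|M(Y)\|$ are bounded. Thus $r(Y)\le C$ and
$$\Lambda^2r(X)=\mathcal D+\operatorname{tr}[M(Y)(X-Y)]+\operatorname{tr}[M(X)Y]\le\mathcal D+CN .$$
Consequently, while $\Delta_k\le\Lambda^2$,
$$\mathbb E[\Delta_{k+1}\mid J_k]\le(1+C\delta)\Delta_k+C\delta^2N^2 .$$
So $(1+C\delta)^{-k}(\Delta_k+\delta N^2)$, stopped when $\Delta_k>\Lambda^2$, is a nonnegative supermartingale. The maximal inequality gives the claim. ∎

*Proof of Theorem 1.* Take $y=N^{-3/2}$ and $c_0$ small. With the stated probability, $\|\beta J_k-K(t_k)\|_F\le N^{-3/4}$ whenever $t_k\le c_0\log N$. This error changes each field by at most $N^{-1/4}$. Parts (a) and (b) now follow from Theorem 3, Proposition 1(iii) and (4). Part (c) is deduced from them in Appendix C. ∎

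*Proof of Theorem 2.* Take $y=\sqrt\epsilon N$. Outside an event of probability $2e^{Ct}\sqrt\epsilon+o(1)$,
$$\frac1{NP}\|(J_k-J^*)\Xi\|_F^2\le\frac CN\|J_k-J^*\|_F^2\le C(e^{-ct}+\sqrt\epsilon)+o(1).$$
Apply Markov's inequality to the entries of $(J_k-J^*)\Xi$. ∎

## 4 Conclusions

A network that has only its Hebbian synapses and its own noisy activity can convert them into a perfect memory for $\alpha N$ patterns, for every $\alpha<1$. Its synapses follow the closed equation (5), whose infinite-temperature form is the dreaming kernel of [12].

The proof needs the temperature condition (3), and says nothing about the zero-temperature quenches of [2]. Spurious states are removed from a ball of linear radius around each pattern, but no claim is made about distant ones. Finally, the number of dreams in Theorem 1 is not optimized. We expect $N$ times a power of $\log N$ to suffice.

## Appendix A. Response of the dreaming network

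We combine the log-concave representation of Bauerschmidt and Bodineau [18] with a dynamical representation of correlations in the spirit of Helffer and Sjöstrand [19].

Call a symmetric matrix $A$ *admissible* if its spectrum lies in $[\gamma,1-\gamma]$. For the law proportional to $e^{\sigma^TA\sigma/2+a\cdot\sigma}$, let $m(A,a)$ be the mean, $M(A,a)$ the second-moment matrix, and $\kappa_j$ the $j$-th cumulant tensor. Adding a multiple of $I$ to $A$ does not change this law.

Put $B=A^{-1}$, and let $h$ be $a+A\sigma$ plus an independent centered Gaussian vector of covariance $A$. The density of $h$ is proportional to
$$\exp\Big(-\tfrac12(h-a)^TB(h-a)+\sum_j\log\cosh h_j\Big).$$
It is $\gamma$-strongly log-concave. Given $h$, the spins are independent with means $\tanh h_j$.

Realize $h$ as the stationary solution, for $s\in\mathbb R$, of
$$dh=\big(-B(h-a)+\tanh h\big)ds+\sqrt2\,d\mathsf W .$$
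The drift is contractive, so this solution is a function of the Brownian motion $\mathsf W$. We use the same $\mathsf W$ for all $(A,a)$.

Let $U(s,s')$ be the propagator of $\dot w=-(B-\operatorname{diag}\tanh'h)w$. Then $\|U(s,s')\|\le e^{-\gamma(s-s')}$. Write $\mathcal U[F](s)=\int_{-\infty}^sU(s,s')F(s')\,ds'$. With products of vectors taken entrywise, the derivatives of $h$ with respect to $a$ in directions $u,v,y$ are
$$w_u=\mathcal U[Bu],\qquad w_{uv}=\mathcal U[\tanh''(h)\,w_uw_v],$$
$$w_{uvy}=\mathcal U\big[\tanh'''(h)\,w_uw_vw_y+\tanh''(h)(w_{uv}w_y+w_{vy}w_u+w_{uy}w_v)\big].\tag{11}$$
They are deterministically bounded. Differentiating $\mathbb Eh=a+Am$ gives
$$\mathbb Ew_u=u+A\kappa_2u,\qquad \kappa_4(u,v,y,\cdot)=B\,\mathbb Ew_{uvy}.$$
Define $\Theta(v)=(\mathbb E\|w_v(0)\|_\infty^2)^{1/2}$.

**Lemma 1.** *Let $A$ and $A'$ be admissible.*

*(i) $\|\kappa_2\|\le C$ for every $a$. If $|a|,|a'|\le2$, then*
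$$\|M(A,a)-M(A',a')\|_F+|m(A,a)-m(A',a')|\le C\big(\|A-A'\|_F+|a-a'|\big).$$

*(ii) $\|\kappa_4(v,u,\cdot,\cdot)\|_F\le C\,\Theta(v)|u|$ and $|\kappa_4(v_1,v_2,v_3,\cdot)|\le C\max_j\Theta(v_j)^2\max_j|v_j|$.*

*Proof.* (i) The bound $|w_u|\le C|u|$ gives $\|\kappa_2\|\le C$. Hence $|m|\le C|a|$, and $\|M\|\le C$ when $|a|\le2$.

Let $Y$ be symmetric with zero diagonal. Apply Efron–Stein to $\sigma^TY\sigma$ given $h$, and the Poincaré inequality to its conditional mean $(\tanh h)^TY\tanh h$. This gives
$$\operatorname{Var}(\sigma^TY\sigma)\le C\,\mathbb E|Y\sigma|^2\le C\|Y\|_F^2 .$$
A diagonal part of $Y$ only adds a constant. Along the segment from $(A',a')$ to $(A,a)$, the derivatives of $\operatorname{tr}(YM)$ and $y\cdot m$ are covariances of linear and quadratic forms. Cauchy–Schwarz proves (i).

(ii) The map $y\mapsto w_y$ has operator norm at most $C$. So $y\mapsto w_{uy}$ has Frobenius norm at most $C|u|$, and the operator norm of $y\mapsto w_{vy}$ is at most $C\Theta(v)$ in $L^2$.

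Regard the four products in (11) as linear maps of $y$, and use $\|\operatorname{diag}(p)Y\|_F\le\min(|p|\|Y\|,\|p\|_\infty\|Y\|_F)$. Each has expected Frobenius norm at most $C\Theta(v)|u|$. For the second bound, use
$$|w_uw_vw_y|\le\|w_u\|_\infty\|w_v\|_\infty|w_y|,\qquad |w_{uv}w_y|\le|w_{uv}|\,\|w_y\|_\infty,$$
and Cauchy–Schwarz. ∎

The next lemma bounds $\Theta$ using only a reference system $(A',0)$, whose quantities carry primes. Define
$$[v]=\int_0^\infty\big(\mathbb E\|U'(0,-s)B'v\|_\infty^8\big)^{1/8}ds\le C|v| .$$

**Lemma 2.** *Let $A'$ and $A=A'+Q+R$ be admissible, let $|a|\le2$, and let $Q=\int v_\omega y_\omega^T\,\nu(d\omega)$ with $|y_\omega|\le1$. Put*
$$\Lambda=1+\int|v_\omega|\,d\nu,\qquad\theta=[a]+\|R\|_F+\int[v_\omega]\,d\nu .$$
*Then at $(A,a)$ we have $\Theta(v)\le[v]+C\Lambda\theta|v|$ for every $v$.*

*Proof.* Let $\Delta=h-h'$ and $\psi=B(h-a)$. Since $B=B'-B'(Q+R)B$,
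$$\dot\Delta=-B'\Delta+\tanh(h'+\Delta)-\tanh h'+B'(a+Q\psi)+B'R\psi .$$
The mean of $\psi$ is $m$, which has bounded norm. Strong log-concavity gives $\|y\cdot\psi\|_{L^8}\le C|y|$ and $\mathbb E|R\psi|^2\le C\|R\|_F^2$.

Put $\Delta_1=\mathcal U'[B'(a+Q\psi)]$. By Hölder and Minkowski, $\|\Delta_1\|_\infty\le C\theta$ and $|\Delta_1|\le C\Lambda$ in $L^4$. For $\Delta_2=\Delta-\Delta_1$, contractivity and Taylor's formula at $h'$ give
$$\tfrac d{ds}|\Delta_2|\le-\gamma|\Delta_2|+\|\Delta_1\|_\infty|\Delta_1|+C|R\psi| .$$
By stationarity, $\|\Delta\|_\infty\le C\Lambda\theta$ in $L^2$. Finally,
$$w_v=\mathcal U'\big[B'v+B'(Q+R)B(w_v-v)+(\tanh'h-\tanh'h')\,w_v\big].$$
Since $|w_v|\le C|v|$, the three terms contribute at most $[v]$, $C\theta|v|$ and $C\Lambda\theta|v|$ to $\Theta(v)$. ∎

## Appendix B. The continuous algorithm: proof of Theorem 3

We compare the whole trajectory (8) with trajectories in which one pattern or one neuron is absent. Leave-one-out trajectories of this kind are familiar in nonconvex statistics [20].

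### B.1 Deleting a pattern or a neuron

There are two cases.

- **(P)** Delete a column of $\Xi$. Put $\hat K=K$ and $a=0$.
- **(N)** Delete row $i$ of $\Xi$. Let $\hat K$ be $K$ without row and column $i$, and let $a$ be column $i$ of $K$ without its diagonal entry.

In both cases, $X$ is the remaining pattern matrix and $z$ is the deleted vector divided by $\sqrt N$, so $|z|\le1$. Let $H'=XX^T/N$. Let $K'$ solve (8) starting from the off-diagonal part of $\beta H'$, and put $M'=M(K')$ and $r'=r(K')$. These quantities are independent of $z$. We write $M=M(K)$ and $r=r(K)$.

By spin-flip symmetry, the minor of $M$ corresponding to $\hat K$ is $M(\hat K,a)$. In case (N), the remaining column of $M$ is $m(\hat K,a)$.

We approximate $\hat K-K'$ and $a$ by the solution $(Q,\tilde a)$ of
$$\dot Q=rQ-VQM'-(V\tilde a)(V\tilde a)^T,\qquad \dot{\tilde a}=r\tilde a-V\tilde a,\tag{12}$$
$$V=M'+M'Q\hat M,\qquad \hat M=M(K'+Q).$$
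The initial value is $(\beta zz^T,0)$ in case (P) and $(0,\beta Xz/\sqrt N)$ in case (N). The matrix $VQM'$ is symmetric when $Q$ is, so $Q$ stays symmetric. Set
$$R=\hat K-K'-Q,\qquad\varrho=\|R\|_F+|a-\tilde a| .$$
Initially $R=-\beta I/N$ in case (P), and $\varrho=0$ in case (N).

Let $\Omega$ be the overwhelming event on which (4), with $\delta=c_0$, holds for $H$ and for every $H'$. (A deletion changes the corresponding integrals only by $O(\|\phi\|_{C^1}/N)$.) Put $T=c_0\log N$. Let $T_*$ be the first time, capped at $T$, at which one of
$$\|K-f_t(H)\|,\qquad\|K'-f_t(H')\|,\qquad\varrho\tag{13}$$
reaches $N^{-1/3}$, for any of the $N+P$ deletions.

Up to $T_*$, adding $(2\gamma-f_t(0))I$ makes $K$, $\hat K$, $K'$ and $K'+Q$ admissible. We apply Appendix A with this shift understood. In particular $\|Q\|$, $\|V\|$, $\|M\|$, $\|M'\|$, $r$ and $r'$ are bounded by $C$, and $|a|,|\tilde a|\le2$.

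Write $Y\prec y$ if, for every $q$, the $L^q$ norm of $Y$ on $\Omega\cap\{t\le T_*\}$ is at most $C_{q,c_0}N^{Cc_0}y$, uniformly in times and indices. The constant $C$ in the exponent depends only on $\tau$. This relation is preserved by products, integrals and maxima over polynomially many indices, and it absorbs factors $e^{CT}$. It implies $Y\le N^{(C+1)c_0}y$ with overwhelming probability.

Call a vector or a matrix *fresh* if it has the respective form
$$\int c_\omega\,L_\omega z\;\nu(d\omega),\qquad\int c_\omega\,(L_\omega z)(\tilde L_\omega z)^T\,\nu(d\omega).$$
Here $\nu$ is a deterministic measure of mass at most $N^{Cc_0}$. The matrices $L_\omega,\tilde L_\omega$ depend only on $X$ and have norm at most $1$. The scalars $c_\omega\in[-1,1]$ may depend on everything.

Apply Hoeffding's inequality to $z$, conditionally on $X$ and $\mathsf W$. For a fresh vector $v$, a unit vector $u$ depending only on $X$, and the reference system $K'$, this gives
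$$|u\cdot v|\prec N^{-1/2},\qquad[v]\prec N^{-1/2}.\tag{14}$$

**Lemma 3.** *The vector $\tilde a$ and the matrix $Q$ are fresh.*

*Proof.* By (12), the rectangular matrix $Z=(Q,\tilde a)$ satisfies $\dot Z=rZ-M'Z\Gamma$, for some $\Gamma(t)$ with $\|\Gamma\|\le C$. Hence
$$Z(t)=e^{\int_0^tr}\sum_{j\ge0}(-1)^j\int_{0<s_1<\dots<s_j<t}M'(s_j)\cdots M'(s_1)\,Z(0)\,\Gamma(s_1)\cdots\Gamma(s_j)\,ds .\tag{15}$$
The factors on the left depend only on $X$. We set them, and $X/\sqrt N$, to zero wherever their norm bounds fail, which changes nothing on the event considered.

Since $Z(0)$ has rank one, (15) writes $Z(t)$ as $\int(L_\omega z)y_\omega^T\,d\nu$, with $|y_\omega|\le1$ and mass at most $Ce^{Ct}$. So $\tilde a$ and $V\tilde a$ are fresh vectors. Since $Q=Q^T$, the matrices $M'Q\hat MQM'$ and $(V\tilde a)(V\tilde a)^T$ are fresh. Therefore $\dot Q=rQ-M'QM'$ plus a fresh source. Expanding this linear equation as in (15) shows that $Q$ is fresh. ∎

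### B.2 The effect of a deletion

**Proposition 3.** *We have $\sup_{t\le T_*}\varrho\prec N^{-1/2}$ and $|r-r'|\prec N^{-1}$.*

*Proof.* By Lemmas 2 and 3 and (14), every fresh vector has $\Theta\prec N^{-1/2}$ at the points $(K'+sQ,0)$ and $(K'+Q,s\tilde a)$, for $0\le s\le1$.

Put $M_s=M(K'+sQ)$. Then
$$\partial_sM_s=M_sQM_s+\mathcal T_s,$$
where $\mathcal T_s$ is one half of the contraction of $\kappa_4$ with $Q$. Lemma 1(ii) gives, for fresh $v$,
$$\|\mathcal T_s\|_F\prec N^{-1/2},\qquad|\mathcal T_sv|+\|\mathcal T_sQ\|\prec N^{-1}.$$
The matrix $F_s=(I-sM'Q)M_s-M'$ satisfies $F_0=0$ and
$$\partial_sF_s=F_sQM_s+(I-sM'Q)\mathcal T_s .$$
Apply Gronwall's inequality to $F_s$ and to $F_sQ$, and then integrate the equation for $F_sv$. For $F:=F_1=\hat M-V$ we obtain
$$\|F\|_F\prec N^{-1/2},\qquad\|FQ\|+|Fv|\prec N^{-1}.\tag{16}$$
Substituting the transpose of $\hat M=V+F$ into $V$ also gives
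$$\hat M=M'+VQM'+F+M'QF^T.\tag{17}$$

Next switch on the field $\tilde a$. Odd cumulants vanish at zero field. By Taylor's formula and Lemma 1(ii), at $(K'+Q,\tilde a)$,
$$|m-\hat M\tilde a|+\|\kappa_2-\hat M\|_F\prec N^{-1/2}.\tag{18}$$
Define $\mathcal E=M(\hat K,a)-M'-VQM'-(V\tilde a)(V\tilde a)^T$. By (16)–(18) and Lemma 1(i),
$$\|\mathcal E\|_F+|m(\hat K,a)-V\tilde a|\le C\varrho+O_\prec(N^{-1/2}).$$

The difference $\|K\|_F^2-\|K'\|_F^2$ is constant in time and is $O(1)$, while both terms are of order $N$. Moreover,
$$\operatorname{tr}MK-\operatorname{tr}M'K'=2a\cdot m(\hat K,a)+\operatorname{tr}[(M(\hat K,a)-M')\hat K]+\operatorname{tr}[M'(Q+R)].$$
A fresh matrix has trace norm $\prec1$, so this expression is at most $C\sqrt N\varrho+O_\prec(1)$ in absolute value. Hence
$$|r-r'|\le CN^{-1/2}\varrho+O_\prec(N^{-1}).$$
Finally, (8) and (12) give
$$\dot R=rR+(r-r')K'-\mathcal E,\qquad\tfrac d{dt}(a-\tilde a)=r(a-\tilde a)-\big(m(\hat K,a)-V\tilde a\big).\tag{19}$$
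Thus $\dot\varrho\le C\varrho+O_\prec(N^{-1/2})$, and Gronwall's inequality completes the proof. ∎

### B.3 Correlations are resolvents

The next statement is the adaptive TAP relation of Opper and Winther [21], proved here for the couplings generated by the flow. For related estimates in the Sherrington–Kirkpatrick model, see [22].

**Proposition 4.** *Let $D$ be diagonal with $D_{ii}=1+(MK)_{ii}$, and let $\hat D$ be its minor corresponding to $\hat K$. Then*
$$\|M(D-K)-I\|+\|M'(\hat D-K')-I\|\prec N^{-1/2}.$$

*Proof.* Delete neuron $i$ and put $\varphi(s)=m(\hat K,sa)$. Column $i$ of $M(D-K)-I$ has zero diagonal entry, and its other entries form the vector
$$\varphi(1)\big(1+a\cdot\varphi(1)\big)-M(\hat K,a)\,a=\varphi(1)-\varphi'(1).$$
By Proposition 3 and (14), $[a]+\|R\|_F\prec N^{-1/2}$. So Lemma 2 gives $\Theta(a)\prec N^{-1/2}$ at $(\hat K,sa)$, and Lemma 1(ii) gives $|\varphi'''|\prec N^{-1}$. Since $\varphi$ is odd, the column has norm $\prec N^{-1}$. Summing squares over $i$ proves the first bound.

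For the second bound, all errors below are $\prec N^{-1/2}$ in operator norm. Taking a Schur complement in the first bound gives
$$\big(M(\hat K,a)-mm^T\big)(\hat D-\hat K)\approx I,\qquad m=m(\hat K,a).$$
In case (P) this is the first bound itself. By (18), Lemma 1(i) and Proposition 3, it follows that $\hat M(\hat D-K'-Q)\approx I$. Multiply on the left by $I-M'Q$ and use $(I-M'Q)\hat M=M'+F$. The terms $M'Q$ cancel, leaving $M'(\hat D-K')\approx I$. ∎

*Proof of (9).* Put
$$G=g_t(H),\quad E=M(D-K)-I,\quad\eta=\|K-f_t(H)\|,\quad\zeta=\|E\|+\max_i|G_{ii}-1| ,$$
and $d_i=D_{ii}-b_t$. Then $\zeta\prec N^{-1/2}$. From $M=M(b_t-f_t(H))G$ we get
$$M-G=EG+M(K-f_t(H))G-M\operatorname{diag}(d)\,G.\tag{20}$$
Since $M_{ii}=1$, the diagonal of (20) gives
$$\|(M\circ G)d\|_\infty\le C(\eta+\zeta),\tag{21}$$
where $\circ$ is the entrywise product.

Suppose first that $\zeta\le N^{-1/3}$. Schur's product theorem gives $M\circ G\succeq\frac12I$, so $|d|\le C\sqrt N(\eta+\zeta)$. By (4), the off-diagonal entries of $G$ are at most $N^{Cc_0-1/2}$. Cauchy–Schwarz in (21) therefore gives $\|d\|_\infty\le N^{Cc_0}(\eta+\zeta)=o(1)$. By (20), $\|M-G\|=o(1)$.

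This improves the estimate. By (4) and Proposition 1(ii),
$$\sum_{j\ne i}|M_{ij}G_{ij}|\le(G^2)_{ii}-1+o(1)\le1-\gamma .$$
So $M\circ G$ is diagonally dominant, and (21) gives $\|d\|_\infty\le C(\eta+\zeta)$.

The event $\zeta>N^{-1/3}$ has probability smaller than any power of $N$, and on it we use $\|M-G\|\le C$. Together with (4) and $\bar r_t=\int g_tf_t\,d\pi/\int f_t^2d\pi$, this proves
$$\|M-G\|+|r-\bar r_t|\le C\eta+O_\prec(N^{-1/2}).\tag{22}$$
Subtracting (5) from (8) gives $\dot\eta\le C\eta+O_\prec(N^{-1/2})$. Hence $\sup_{t\le T_*}\eta\prec N^{-1/2}$.

By the second bound of Proposition 4, the same argument applies to every $K'$, with $G'=g_t(H')$. So for small $c_0$, with overwhelming probability, all the quantities (13) stay below $N^{-2/5}$ up to $T_*$. By continuity $T_*=T$. ∎

### B.4 The fields of a pattern

*Proof of (10).* Work in case (P), with $\xi=\sqrt Nz$ the deleted pattern. Put $\bar Q=f_t(H)-f_t(H')$, so that
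$$K-f_t(H)=\big(K'-f_t(H')\big)+(Q-\bar Q)+R .$$
We show that each of the three terms, applied to $\xi$, has entries $\prec N^{-1/2}$.

*First term.* It depends only on $X$ and has norm $\prec N^{-1/2}$, so Hoeffding's inequality applies.

*Second term.* Equation (12) and the resolvent identity give
$$\dot Q=rQ-M'QV^T,\qquad\dot{\bar Q}=\bar r\bar Q-G'\bar QG,\qquad Q(0)=\bar Q(0)=\beta zz^T.$$
Expand both as in (15). Apart from its sign and the factor $\beta e^{\int r}$, the $j$-th integrand for $Q\xi$ is
$$\big(z^TV^T(s_1)\cdots V^T(s_j)z\big)\;M'(s_j)\cdots M'(s_1)\,\xi .$$
By (16), (22), Lemma 1(i) and Proposition 3,
$$\|V^T-G\|+\|M'-G'\|+|r-\bar r|\prec N^{-1/2}.$$
Products of the matrices $M'$ and $G'$ depend only on $X$. By telescoping and Hoeffding's inequality, the two integrands therefore differ in each entry by $\prec(j+1)C^jN^{-1/2}$. These bounds are summable against $t^j/j!$.

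*Third term.* Let $u$ be a unit vector depending only on $X$, and let $v$ be fresh. We claim that
$$u^T\mathcal Ev=u^TM'RVv+O_\prec(N^{-1}).\tag{23}$$
By (17), $\mathcal E=M-\hat M+F+M'QF^T$. The last two terms contribute $O_\prec(N^{-1})$ by (16). With $\tilde M_s=M(K'+Q+sR)$,
$$u^T(M-\hat M)v=\int_0^1\Big(u^T\tilde M_sR\tilde M_sv+\tfrac12\operatorname{tr}[\kappa_4(v,u,\cdot,\cdot)R]\Big)ds .$$
Lemmas 1(ii) and 2 bound the trace by $O_\prec(N^{-1})$. In the other term, $\tilde M_s$ is within $O_\prec(N^{-1/2})$ of both $V$ and $V^T$. Also $V^Tu=M'u+\hat MQM'u$, and $|QM'u|\prec N^{-1/2}$ by (14). Since $\|R\|\prec N^{-1/2}$, this proves (23).

By (19), (23) and Proposition 3,
$$\dot R=rR-M'RV+\mathcal S,\qquad|u^T\mathcal Sv|+|u^TR(0)v|\prec N^{-1}$$
for all such $u$ and $v$. Expand this linear equation as in (15). In $e_i^TR(t)z$, the matrices $\mathcal S$ and $R(0)$ are tested against
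$$u=M'(s_1)\cdots M'(s_j)e_i,\qquad v=V(s_1)\cdots V(s_j)z .$$
The first vector depends only on $X$ and has norm at most $C^j$. For the second, write subscripts for the times. Then
$$v=M'_1\cdots M'_jz+\sum_{l=1}^jM'_1\cdots M'_l\,Q_l\,\big(\hat M_lV_{l+1}\cdots V_jz\big).$$
So $C^{-j}v$ is fresh, uniformly in $j$. Summing the series gives $|e_i^TRz|\prec N^{-1}$.

We have shown that
$$\|(K(t)-f_t(H))\xi\|_\infty\prec N^{-1/2}.\tag{24}$$

It remains to estimate $f_t(H)\xi$. Take a fixed smooth cutoff $\chi$, supported in $(x_-/2,\bar x)$ and equal to $1$ near $[x_-,x_+]$. Put $\phi=\chi\cdot(f_t-\beta\sqrt{1-\alpha})$. Since $\xi$ lies in the range of $H$, on $\Omega$ we have
$$f_t(H)\xi-\beta\sqrt{1-\alpha}\,\xi=\phi(H)\xi .$$
Duhamel's formula for $H=H'+zz^T$ gives
$$e^{\mathrm ipH}\xi=e^{\mathrm ipH'}\xi+\mathrm i\int_0^p(z^Te^{\mathrm isH}z)\,e^{\mathrm i(p-s)H'}\xi\,ds .$$
The scalar factor has modulus at most $1$, and $H'$ is independent of $\xi$. So each entry of $e^{\mathrm ipH}\xi$ has sub-Gaussian norm at most $C(1+|p|)$. By Fourier inversion and Proposition 1(iii), each entry of $\phi(H)\xi$ has sub-Gaussian norm at most
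$$C\int(1+|p|)\,|\hat\phi(p)|\,dp\le C\|\phi\|_{C^2}\le Ce^{-ct}.$$
Combine this with (24), and take a union bound over entries, patterns and a time grid of mesh $N^{-2}$. Since $\|\dot K\|\le C$, the bound extends to all $t\le T$. ∎

## Appendix C. Attraction basins

**Lemma 4.** *There is $\rho=\rho(\tau)>0$ such that, with overwhelming probability, every $v$ with at most $\rho N$ nonzero entries satisfies $v^T\Pi v\le\big(\alpha+\frac{1-\alpha}4\big)|v|^2$.*

*Proof.* Let $S$ be a set of $\lfloor\rho N\rfloor$ rows, with $\rho\le\tau/2$. Put
$$\Gamma=(\Xi_{S^c}^T\Xi_{S^c})^{-1},\qquad W=\Xi_S\Gamma\,\Xi_S^T .$$
A sign matrix whose aspect ratio is bounded away from one has smallest singular value at least $c\sqrt N$, except with probability $e^{-cN}$ [23]. So we may assume $\|\Gamma\|\le C/N$. Woodbury's identity gives $\Pi_{SS}=W(I+W)^{-1}$.

The matrix $\Gamma-(\Xi^T\Xi)^{-1}$ is positive semidefinite of rank at most $\rho N$. By (4),
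$$\operatorname{tr}\Gamma\le\frac{\alpha}{1-\alpha}+C\rho+o(1).$$
For a unit vector $v$, the entries of $\Xi_S^Tv$ are independent, centered, sub-Gaussian and of unit variance, and they are independent of $\Gamma$. For $0<\delta<1$, the Hanson–Wright inequality [24] gives
$$\mathbb P\big(|v^TWv-\operatorname{tr}\Gamma|>\delta\mid\Gamma\big)\le2e^{-c\delta^2N}.$$
Choose $\delta$ small, and then $\rho$ much smaller. A union bound over $S$ and over a $\frac14$-net of size $9^{|S|}$ gives $\|W\|\le\frac\alpha{1-\alpha}+3\delta$ for all $S$. The lemma follows. ∎

*Proof of Theorem 1(c).* Write $J=J_k$ and $\ell=\sqrt{1-\alpha}$. Let $\sigma$ differ from a pattern $\xi$ on a set $S$ with $1\le|S|\le\rho N$. Then $\sigma=\xi-2v$, where $v$ is the restriction of $\xi$ to $S$. Parts (a) and (b) and Lemma 4 give
$$v^TJ\xi=(\ell+o(1))|S|,\qquad-C|S|\le v^TJv\le(\ell/4+o(1))|S| .$$

First, $v^TJ\sigma=v^TJ\xi-2v^TJv>0$. So some neuron in $S$ is unstable, and $\sigma$ is not a fixed point.

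Second, the energy of $\sigma$ exceeds that of $\xi$ by $2v^TJ\xi-2v^TJv$, which lies between $\ell|S|$ and $C|S|$.

Each flip lowers the energy and changes $|S|$ by one. A trajectory that starts with $|S|\le\ell\rho N/(2C)$ therefore never reaches $|S|=\lfloor\rho N\rfloor$. It must terminate, and the only fixed point available to it is $\xi$. ∎

## References

1. F. Crick, G. Mitchison, *Nature* 304 (1983) 111.
2. J. J. Hopfield, D. I. Feinstein, R. G. Palmer, *Nature* 304 (1983) 158.
3. J. J. Hopfield, *Proc. Natl. Acad. Sci. USA* 79 (1982) 2554.
4. R. J. McEliece, E. C. Posner, E. R. Rodemich, S. S. Venkatesh, *IEEE Trans. Inf. Theory* 33 (1987) 461.
5. D. J. Amit, H. Gutfreund, H. Sompolinsky, *Phys. Rev. Lett.* 55 (1985) 1530.
6. J. L. van Hemmen, L. B. Ioffe, R. Kühn, M. Vaas, *Physica A* 163 (1990) 386.
7. M. Benedetti, E. Ventura, E. Marinari, G. Ruocco, F. Zamponi, *J. Chem. Phys.* 156 (2022) 104107.
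8. M. Benedetti, L. Carillo, E. Marinari, M. Mézard, Eigenvector dreaming, arXiv:2308.13445.
9. A. Yu. Plakhov, S. A. Semenov, *J. Phys. I France* 4 (1994) 253.
10. I. Kanter, H. Sompolinsky, *Phys. Rev. A* 35 (1987) 380.
11. V. S. Dotsenko, N. D. Yarunin, E. A. Dorotheyev, *J. Phys. A* 24 (1991) 2419.
12. A. Fachechi, E. Agliari, A. Barra, Dreaming neural networks: forgetting spurious memories and reinforcing pure ones, *Neural Networks* 112 (2019) 24; arXiv:1810.12217.
13. M. Stojnic, Capacity of dreaming Hopfield dynamics – an RDT view, arXiv:2612.07754.
14. K. Nokura, *J. Phys. A* 29 (1996) 3871; *Phys. Rev. E* 54 (1996) 5571.
15. S. Takeuchi, T. Takahashi, Y. Kabashima, Analysis of the Hopfield model incorporating the effects of unlearning, arXiv:2602.08428.
16. N. Anari, V. Jain, F. Koehler, H. T. Pham, T.-D. Vuong, Entropic independence I, arXiv:2106.04105.
17. A. Bloemendal, L. Erdős, A. Knowles, H.-T. Yau, J. Yin, *Electron. J. Probab.* 19 (2014), no. 33.
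18. R. Bauerschmidt, T. Bodineau, *J. Funct. Anal.* 276 (2019) 2582.
19. B. Helffer, J. Sjöstrand, *J. Stat. Phys.* 74 (1994) 349.
20. C. Ma, K. Wang, Y. Chi, Y. Chen, *Found. Comput. Math.* 20 (2020) 451.
21. M. Opper, O. Winther, *Phys. Rev. E* 64 (2001) 056131.
22. C. Brennecke, C. Xu, H.-T. Yau, Operator norm bounds on the correlation matrix of the SK model at high temperature, arXiv:2307.12535.
23. M. Rudelson, R. Vershynin, *Comm. Pure Appl. Math.* 62 (2009) 1707.
24. M. Rudelson, R. Vershynin, *Electron. Commun. Probab.* 18 (2013), no. 82.
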